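# Sharp Regret Rates for Gain Learning in Score-Driven Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lillo, Livieri and Palmari interpret score-product gain learning as mirror descent. With bounded gradients, their theory gives square-root regret, and the gain link affects only constants. The gradient, however, is a product of the filter's own forecast errors. We determine the worst-case regret in the Gaussian local-level filter, with gains in $[0,1]$, when only the increments of the data are bounded. The link then changes the exponent. Against a fixed gain over $T$ dates, optimally tuned Euclidean projection has regret of exact order $T^{2/3}$, the logistic link $T^{3/5}$, and the Cauchy link $\sqrt{T\log T}$. Against comparators of total variation $V$, the best rate over all monotone links, localisations, and regular learning-rate and persistence schedules is $\sqrt{T\log T}+T^{3/5}V^{2/5}$. A shifted logarithmic barrier attains it.

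## 1. Introduction

Score-driven filters [5, 6] move a time-varying parameter along the score of the predictive density. The coefficient on the score is called the gain. In the accelerated filters of Blasques, Gorgi and Koopman [3], the product of consecutive scores drives a latent coordinate, and a link maps that coordinate to the gain.

Lillo, Livieri and Palmari [10] identify this recursion as online mirror descent on a one-step predictive loss. They bound its dynamic regret by a Bregman diameter, a comparator variation, and the accumulated squared gradients. With bounded gradients and a tuned learning rate, their Theorem 5.3 gives the rate $\sqrt{T(1+V)}$ for every smooth link on a compact localisation.

A gradient bound is an assumption about the learner as well as the data. In the running example of [10], the Gaussian local-level filter, a unit trend builds up a forecast error of $1/z$ at gain $z$. On the gain interval $[0,1]$, used in [10, Section 6.4], bounded increments therefore give no such bound. We ask which regret guarantees hold in this setting.

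The paper makes three contributions.

1. *A lower bound for the whole family.* Every monotone link incurs regret of order at least $\sqrt{T\log T}+T^{3/5}V^{2/5}$. Localisation, persistence and polynomially decreasing learning rates do not help.
2. *A rule that attains it.* Projected mirror descent with a shifted logarithmic barrier matches the lower bound for all $T$ and $V$.
3. *A formula for each link.* For links with convex odds, three explicit quantities determine the regret up to constants. This class contains all the bounded links of [10]. The upper bound requires neither bounded gradients nor a finite Bregman diameter.

Adapting a step size from consecutive errors goes back to Kesten [9]. It reappears in hypergradient descent [2], which Chu et al. [4] analyse by online learning for a fixed objective. General dynamic-regret results, for convex losses [14] and exp-concave losses [1], assume bounded gradients. Jacobsen and Cutkosky [8] let gradients grow with the current decision, whereas here they grow through past decisions. Livieri and Palmari [11] extend gain learning to eligibility traces. Their truncation bound assumes contraction, which is lost at zero gain.

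The closest analogue we know is in portfolio selection. There, Tsai, Cheng and Li [13] prove upper bounds $\tilde O(T^{2/3})$ for an entropic update and $\tilde O(\sqrt T)$ for the logarithmic barrier. Their argument uses uniform relative smoothness, which our losses lack. Two ingredients below are familiar: confining the latent coordinate in order to track a moving comparator [7], and analysing mirror descent through potentials other than Bregman divergences (see [12]). We know of no earlier sharp rates for the score-product recursion without a gradient bound.

Section 2 states the problem, Section 3 describes the relevant link geometry, Section 4 gives the regret theorems, and Section 5 concludes. Appendix A contains the proofs.

## 2. The gain problem with bounded increments

**Notation and conventions.** Fix a gain $\bar\alpha\in(0,1)$, which serves as both initial and reference gain. Positive constants $c,C$ depend only on $\bar\alpha$ and may change between occurrences. We write $f\asymp f'$ when $cf'\le f\le Cf'$. Projection onto an interval $J$ is $\Pi_J$, and $|J|$ is its length. Throughout, $T\ge4$ and $0\le V\le T$.

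### 2.1. Setting and assumptions

The filter of [10, Example 3.5] is $\lambda_{t+1}=\lambda_t+\alpha_te_t$, where $e_t=y_t-\lambda_t$ is the scaled score and $\alpha_t\in[0,1]$. We take $\lambda_1=y_1$. The data are arbitrary, except that $x_{t+1}=y_{t+1}-y_t$ satisfies $|x_{t+1}|\le1$. Thus

$$e_1=0,\qquad e_{t+1}=(1-\alpha_t)e_t+x_{t+1}.\tag{1}$$

Write $p_t=e_te_{t+1}$ for the score product.

**Definition 2.1 (Score-product rule).** Let $J\ni0$ be a closed, possibly unbounded interval. Let the link $g:J\to[0,1]$ be continuous and non-decreasing, with $g(0)=\bar\alpha$. A score-product rule is

$$\alpha_t=g(\vartheta_t),\qquad \vartheta_1=0,\qquad \vartheta_{t+1}=\Pi_J(\rho_t\vartheta_t+\eta_tp_t),$$

with deterministic $\eta_t>0$ and $\rho_t\in[0,1]$. On the dates $T/2<t\le T$, we require that $\eta_t$ be non-increasing and that

$$\eta\le\eta_t\le2\eta,\qquad \varepsilon\le1-\rho_t\le2\varepsilon$$

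for some $\eta>0$ and $\varepsilon\ge0$. The rule is *plain* if $\eta_t\equiv\eta$, $\rho_t\equiv1$, $\inf g=0$ and $\sup g=1$.

The link, interval and schedules may depend on $T$ and $V$. Taking $g^{-1}=\Psi'-\Psi'(\bar\alpha)$ gives the projected and discounted mirror steps of [10, Theorems 5.3 and 5.6] with potential $\Psi$. The schedule condition admits $\eta_t\propto t^{-q}$ for $0\le q\le1$, with either constant persistence or $1-\rho_t\propto\eta_t$.

### 2.2. Predictive loss and benchmark

Up to a positive affine transformation, the predictive log-loss of a candidate gain $\gamma$ is $L_{t+1}(\gamma)=(y_{t+1}-\lambda_t-\gamma e_t)^2$. As in [10], comparators $\gamma_t\in[0,1]$ are evaluated on the learner's realised path. With $a_t=\alpha_t-\gamma_t$, the one-step regret is

$$r_t=L_{t+1}(\alpha_t)-L_{t+1}(\gamma_t)=-2a_tp_t-a_t^2e_t^2.\tag{2}$$

Let $\mathcal R_T(V)$ be the supremum of $\sum_{t\le T}r_t$ over all admissible data and all comparators with $\sum_{t=2}^T|\gamma_t-\gamma_{t-1}|\le V$.

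**Proposition 2.2 (Error energy).** *Every plain rule satisfies $\sum_{t\le T+1}e_t^2\le CT$.*

See Appendix A.1 for the proof. The proposition controls squared errors. It gives no comparable control of the gradient energy in [10], which involves fourth powers.

## 3. Link geometry near zero gain

We absorb the learning rate into the link by setting

$$s_t=\vartheta_t/\eta,\qquad I=J/\eta,\qquad G(u)=g(\Pi_J(\eta u))\quad(u\in\mathbb R).$$

Then $\alpha_t=G(s_t)$, and projecting a point onto $I$ does not change the value of $G$. Put $D=\min\{T,1/\varepsilon\}/1000$, with $1/0=\infty$, and define

$$\Lambda=\sum_{j=0}^{T-1}\{G(-j)+1-G(j)\},\qquad S=\big|I\cap[-D,D]\big|,$$

$$\delta=\min\big\{d\ge0:\ G(u+1)-G(u)\le d^2\{G(u)+d\}^2\ \text{ for all }u\in\mathbb R\big\}.$$

The tail mass $\Lambda\ge1$ measures the cost of learning an endpoint gain. The span $S$ measures the distance to be travelled after a change of comparator. The index $\delta\le1$ measures how quickly the gain moves relative to its own size.

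When $\delta>0$, the function $h=1/(G+\delta)$ satisfies

$$0\le h(u)-h(u+1)\le\delta^2,\qquad |h(u)-h(v)|\le\delta^2(1+|u-v|).\tag{3}$$

For a smooth increasing link, let $m(z)=g'(g^{-1}(z))$ be the mobility of [10, Section 4]. Then

$$\eta\,m(z)\le d^2(z+d)^2\ \text{ for all }z\quad\Longrightarrow\quad\delta\le2d.\tag{4}$$

Indeed, we may take $d\le1/2$. The function $1/(G+d)$ is then $d^2$-Lipschitz and at least $2/3$. Hence $G(u+1)+d\le2\{G(u)+d\}$, and (4) follows.

A heuristic explains the role of $\delta$. At gain $z$, a short trend can produce about $n$ errors of size $n\approx1/z$. This moves $s_t$ by about $n^3$ and incurs a discretisation cost of about $\eta m(z)n^5$. Small alternating errors undo the movement in about $n^3$ dates. Repeating the cycle costs $\eta m(z)/z^2$ per date.

The upper bound must also cover episodes with much larger errors. In such an episode the discretisation cost is cancelled by the curvature of the loss, under the following condition.

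**Assumption 3.1 (Convex odds).** The function $g/(1-g)$ is convex on $\{\vartheta\in J:g(\vartheta)<1\}$.

This holds if $g$ is convex or if $1-g$ is log-concave.

**Proposition 3.2 (One-step cancellation).** *Consider a plain rule satisfying Assumption 3.1. If $p_t\ge0$, then*

$$L_{t+1}(\alpha_t)-L_{t+1}(0)+\int_{s_t}^{s_t+p_t}(2G-G^2)\ \le\ \alpha_{t+1}e_{t+1}^2-\alpha_te_t^2-x_{t+1}(\alpha_te_t+\alpha_{t+1}e_{t+1}).$$

See Appendix A.2 for the proof. The quadratic terms on the right telescope, however large the step.

## 4. Sharp dynamic regret for gain learning

**Theorem 4.1 (Regret of a given link).** *Suppose that Assumption 3.1 holds.*

*(i) Every score-product rule satisfies $\mathcal R_T(V)\ge c\min\{T,\ \Lambda+VS+\delta^2T\}$.*

*(ii) Every plain rule satisfies $\mathcal R_T(V)\le C\min\{T,\ \Lambda+VS+\delta^2T\}$.*

The two parts are proved in Appendices A.3 and A.4.

We apply the theorem to Euclidean projection, $g(\vartheta)=\bar\alpha+\vartheta$ on $J=[-\bar\alpha,1-\bar\alpha]$, and to four links on $J=\mathbb R$. These are the logistic $1/(1+\mathrm e^{-\vartheta})$, cloglog $1-\exp(-\mathrm e^{\vartheta})$, reverse cloglog $\exp(-\mathrm e^{-\vartheta})$ and Cauchy $\frac12+\frac1\pi\arctan\vartheta$ links, each translated so that $g(0)=\bar\alpha$.

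**Corollary 4.2 (The link determines the exponent).** *For plain rules with $1/T\le\eta\le1/2$, the exact orders are as follows. The last column optimises over all $\eta>0$.*

| Link | $m(z)$ near $0$ | $\Lambda$ | $S$ | $\delta^2$ | $\inf_\eta\mathcal R_T(0)$ |
|---|---|---|---|---|---|
| Projection | $1$ | $1/\eta$ | $1/\eta$ | $\eta^{1/2}$ | $T^{2/3}$ |
| Reverse cloglog | $z\log(1/z)$ | $1/\eta$ | $T$ | $\{\eta\log(1/\eta)\}^{2/3}$ | $T^{3/5}(\log T)^{2/5}$ |
| Logistic, cloglog | $z$ | $1/\eta$ | $T$ | $\eta^{2/3}$ | $T^{3/5}$ |
| Cauchy | $z^2$ | $\log(1+\eta T)/\eta$ | $T$ | $\eta$ | $\sqrt{T\log T}$ |

*For projection, $\inf_\eta\mathcal R_T(V)\asymp T^{2/3}(1+V)^{1/3}$.*

See Appendix A.5 for the proof. Theorem 4.1(i) also covers the schedule $\eta_t\propto t^{-1/2}$ of [10]. With that schedule, regret against a fixed gain is of order at least $T^{3/4}$ for projection and $T^{2/3}$ for the logistic link.

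The next theorem optimises over the whole family and does not assume convex odds.

**Theorem 4.3 (Optimal rate over all links).** *The infimum of $\mathcal R_T(V)$ over all score-product rules satisfies*

$$\inf\mathcal R_T(V)\ \asymp\ \sqrt{T\log T}+T^{3/5}V^{2/5}.$$

*This order is attained by projected mirror descent on $[0,1]$ with potential $-\log(\alpha+d)$, namely*

$$\frac1{\alpha_{t+1}+d}=\Pi_{[1/(1+d),\,1/d]}\Big(\frac1{\alpha_t+d}-d^2e_te_{t+1}\Big),\qquad d=\tfrac12\max\Big\{\Big(\frac{\log T}T\Big)^{1/4},\Big(\frac VT\Big)^{1/5}\Big\}.\tag{5}$$

The lower bound is proved in Appendix A.3 and the upper bound in Appendix A.5.

The two terms have a common source. A rule with average regret $\mu$ must devote a latent distance of order at least $1/(z\mu)$ to each range of gains $[z,2z]$, down to $z\approx\sqrt\mu$. Each range adds $1/\mu$ to the tail mass, which produces the logarithm. The lowest range has length at least of order $\mu^{-3/2}$, and a moving comparator forces the rule to cross it repeatedly.

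**Remark 4.4 (Scope of the lower bound).** The obstruction belongs to the score-product recursion on an interval that reaches zero. If gains and comparators are at least a fixed $\alpha_L>0$, then $|e_t|\le1/\alpha_L$ and the rates of [10] apply.

A learner who knows the increment bound can also escape by leaving the family. Run projected gradient descent on the losses $L_{t+1}$ to obtain auxiliary gains $\beta_t$, and use $\alpha_t=\max\{\beta_t,1-1/|e_t|\}$. This clips $(1-\beta_t)e_t$ to $[-1,1]$, so $L_{t+1}(\alpha_t)\le L_{t+1}(\beta_t)$ and $|e_{t+1}|\le2$. The gradients are then bounded, and the rate $\sqrt{T(1+V)}$ is recovered.

## 5. Conclusion

In the local-level filter, the bounded-gradient condition can be replaced by bounded increments, and the cost of doing so is now known up to constants. No score-product rule retains the rate $\sqrt{T(1+V)}$, and the loss is polynomial already at $V=1$. Mobility near zero gain, which enters the earlier bounds only through constants, determines the exponent.

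These are worst-case results for the realised-path benchmark of [10]. They do not address policy regret or data-dependent learning rates. For individual discounted or decreasing-rate rules, we have proved lower bounds only.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.2

Equation (1) gives

$$|e_{t+1}|\le(1-\alpha_t)|e_t|+1,\qquad e_{t+1}^2+\alpha_te_t^2\le e_t^2+2|e_t|+1,\qquad p_t<0\Rightarrow|e_{t+1}|\le1.\tag{A.1}$$

Considering the two signs of $p_t$ separately yields $p_t\ge e_{t+1}^2-|e_{t+1}|-|e_t|$.

The sequence $\min\{s_t,0\}$ starts at zero and is never positive. Its increment at date $t$ is at least $p_t$ if $s_{t+1}<0$, and is non-negative otherwise. With sums over $t\le T+1$, it follows that $\sum_{s_t<0}e_t^2\le2\sum|e_t|$.

On the other dates $\alpha_t\ge\bar\alpha$, and summing the second inequality in (A.1) gives $\sum\alpha_te_t^2\le2\sum|e_t|+T$. Hence $\sum e_t^2\le C(\sum|e_t|+T)$. The Cauchy–Schwarz inequality completes the proof. ∎

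### A.2. Proof of Proposition 3.2

Omit the index $t$ and use primes for $t+1$, so that $\alpha'=G(s+p)$. We claim that

$$\int_s^{s+p}(1-G)^2\ge(1-\alpha)(1-\alpha')p.$$

This is trivial if $\alpha'=1$. Otherwise $1/(1-G)$ is convex on $[s,s+p]$ and lies below its affine interpolant. The integral of the inverse square of that interpolant is exactly the right-hand side.

By (2), the left-hand side of the proposition is therefore at most

$$-2\alpha ee'-\alpha^2e^2+(\alpha+\alpha'-\alpha\alpha')ee'=\alpha'e'(1-\alpha)e-\alpha e(e'+\alpha e).\tag{A.2}$$

Now substitute $(1-\alpha)e=e'-x'$ and $e'+\alpha e=e+x'$. ∎

### A.3. Proofs for Section 4: lower bounds

Fix any score-product rule, and write $\mathcal R=\mathcal R_T(V)$ and $\mu=\mathcal R/T$. Since the rule is deterministic, we may construct data by choosing the errors recursively, subject to $|e_{t+1}-(1-\alpha_t)e_t|\le1$.

Every construction keeps $e_t=0$ for $t\le T/2$. At least $T/2$ *active* dates remain, and $s_t=0$ on the first of them. On active dates,

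$$s_{t+1}=\Pi_I(\rho_ts_t+k_tp_t),\qquad k_t=\eta_t/\eta\in[1,2]\ \text{ non-increasing}.$$

A *push* is a step with $|e_t|=|e_{t+1}|=1/2$. It is upward if $p_t=1/4$ and downward if $p_t=-1/4$. Both choices are always feasible. We use two facts about pushes.

- By (2), a push in the direction of the comparator has $r_t\ge|a_t|/4$.
- If $|s_t|\le D$, then $(1-\rho_t)|s_t|\le1/500$. Before projection, a push therefore moves $s_t$ in its own direction by between $1/5$ and $1$.

**Lemma A.1.** *(a) $\Lambda\le C\mathcal R$. (b) $G(-D)+1-G(D)\le C\mu$. (c) $G(u+1)-G(u)\le C\mu$ for all $u$. (d) $\min\{T,VS\}\le C\mathcal R$.*

*Proof.* (a) Push down against the comparator $0$. After $j$ pushes $s_t\ge-j$, so $\mathcal R\ge\frac14\sum_{0\le j<T/2}G(-j)\ge\frac18\sum_{j=0}^{T-1}G(-j)$. Pushing up against $1$ bounds the other half of $\Lambda$.

(b) Use alternating errors with $e_t^2=1/2000$ against the comparator $0$. Then $|s_t|\le D$ and $r_t\ge G(-D)/2000$ on all active dates. Errors of constant sign against $1$ give the other term.

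(c) Let $-D\le u<v\le D$ with $v-u\le1/5$. Always push towards the comparator $\{G(u)+G(v)\}/2$. A push from inside $(u,v)$ leaves that interval before projection. So at least one of any two consecutive active dates has $|a_t|\ge\{G(v)-G(u)\}/2$, which gives $G(v)-G(u)\le C\mu$. Any unit interval is covered by five such intervals and the two tails controlled in (b).

(d) Since $G$ is constant on each side of $I$, parts (b) and (c) give $1\le C\mu(S+1)$. This settles the case $S\le100$.

Otherwise, suppose $[-S/2,0]\subset I\cap[-D,0]$. The remaining case is the mirror image, with $\alpha$ replaced by $1-\alpha$. Put $v=\min\{V,1\}$. If $G(-S/4)>\bar\alpha v$, then $v=V$ and $\Lambda\ge\bar\alpha VS/4$, so (a) applies.

If $G(-S/4)\le\bar\alpha v$, play in rounds. Push down against $0$ until $s_t\le1-S/2$, then push up against $v$ while $s_t\le-S/4$. A round lasts at most $4S\le T/100$ dates. It contains at least $S/5$ upward pushes, each with $r_t\ge(1-\bar\alpha)v/4$.

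Play $\min\{\max(1,\lfloor V/2\rfloor),\lfloor T/(8S)\rfloor\}$ rounds, then hold the comparator fixed and push towards it. The variation is at most $V$, every $r_t$ is non-negative, and the regret is at least $c\min\{VS,T\}$. ∎

The next lemma makes the cycle of Section 3 rigorous.

**Lemma A.2.** *Let $n\ge3$ be an integer and $\ell=12n^3$. Suppose that $W=[u,u+3\ell]\subset I\cap[-D,0]$ and that $G\le1/(2n)$ on $W$. Put $\omega=G(u+3\ell)-G(u)$ and $\omega_0=G(u+2\ell)-G(u+\ell)$. Then, for a constant $C_0$,*

$$\omega_0\le C_0\,n(\mu+\omega^2).$$

*Proof.* Use the fixed comparator $\gamma=G(u)$.

*Step 1: construction.* Push down until $s_t\in W$. This takes at most $5D$ dates, each with $r_t\ge0$. Divide the remaining dates into blocks of length $16\ell$. Since $3\ell\le D\le T/1000$, there are at least $T/(128\ell)$ complete blocks.

Each block has a target $\zeta\in[u+1,u+2\ell]$, chosen in Step 3. On all but its last $5n-2$ dates, push down if $s_t>\zeta$ and up otherwise. There are at least $15\ell$ such pushes, so they end within distance $1$ of $\zeta$.

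On the last $5n-2$ dates, keep the sign of the error fixed. Raise its modulus from $1/2$ to $n$ in steps of $1/2$, hold it at $n$ for $n$ steps, and lower it to $1/2$ in steps of $1/2$. This is feasible while $s_t\in W$, because there $\alpha_t|e_t|\le1/2$. These steps move $s_t$ upwards by at most $11n^3$ in total, so the path does stay in $W$. In a final incomplete block, only push towards a target. Over the whole construction, $\sum_{t\le T}e_t^2\le T$.

*Step 2: regret inside $W$.* Let

$$H(s)=\int_u^s(G-\gamma),\qquad b_t=\int_{s_t}^{s_{t+1}}(G-\alpha_t)\ge0.$$

On $W$ we have $0\le H\le\Lambda$ and $a_t\ge0$. Also $k_tp_t\le s_{t+1}-s_t$, because $s_t\le0$. Hence (2) gives

$$r_t\ge\frac2{k_t}\{b_t+H(s_t)-H(s_{t+1})\}-\omega^2e_t^2.$$

The weights $2/k_t\in[1,2]$ are non-decreasing. Summation by parts yields

$$\mathcal R\ge\sum_tb_t-2\Lambda-\omega^2T.\tag{A.3}$$

*Step 3: choice of target.* Consider one of the $n$ steps in a block with $p_t=n^2$. Let $\hat s_t(\zeta)$ be its starting point if the pushes had ended exactly at $\zeta$. This function is affine with slope in $(0,1]$. It satisfies $\zeta\le\hat s_t(\zeta)\le\zeta+11n^3$ and $|s_t-\hat s_t(\zeta)|\le1$.

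The step has length at least $n^2$, so

$$b_t\ge\tfrac12n^2f(\hat s_t(\zeta)),\qquad f(v)=G(v+n^2/2-1)-G(v+1)\ge0.$$

A change of variables and monotonicity of $G$ give

$$\int_{u+1}^{u+2\ell}f(\hat s_t(\zeta))\,\mathrm d\zeta\ \ge\int_{u+1+11n^3}^{u+2\ell}f(v)\,\mathrm dv\ \ge(n^2/2-2)\,\omega_0\ \ge\ n^2\omega_0/4.$$

Sum over the $n$ steps and average over $\zeta$. Some target makes the block contribute at least $n^2\omega_0/192$ to $\sum b_t$. Thus $\sum b_t\ge cT\omega_0/n$, and the lemma follows from (A.3) and Lemma A.1(a). ∎

**Lemma A.3.** *There is a constant $A$ with the following property. If $2A\sqrt\mu\le z\le\bar\alpha/16$, then $E_z=\{u:z\le G(u)\le2z\}$ lies in $I\cap[-D,0]$ and $|E_z|\ge c/(z\mu)$.*

*Proof.* By Lemma A.1, choose $A\ge\max\{1,2C_0\}$ such that $G(-D)\le A\mu$ and $G(u+96)-G(u)\le2A\mu$ for all $u$. We prove the following claim for $n=2,4,8,\dots$, as long as $256A^2n^2\mu\le\bar\alpha$.

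*Claim.* If an interval of length $\ell=12n^3$ contains a point $v$ with $16An\mu\le G(v)\le\bar\alpha/(4n)$, then $G$ rises by at most $An\mu$ across it.

The case $n=2$ holds by the choice of $A$. For $n\ge4$, take sixteen steps of length $\ell/8$ from $v$ in either direction. The claim for $n/2$ bounds the change of $G$ in each step by $An\mu/2$, provided the step starts at a value in $[8An\mu,\bar\alpha/(2n)]$. This proviso holds at every step, because $8An\mu\le\bar\alpha/(4n)$.

Hence $|G-G(v)|\le8An\mu$ on $[v-2\ell,v+2\ell]$. There $G(-D)<G\le\bar\alpha/(2n)$, so this interval lies in $I\cap[-D,0]$. Apply Lemma A.2 with the given interval as the middle third of $W$. It gives $\omega_0\le C_0n(\mu+256A^2n^2\mu^2)\le An\mu$, which proves the claim.

Now choose a power of two with $\bar\alpha/(16z)<n\le\bar\alpha/(8z)$. The hypotheses on $z$ give $n\ge2$, $256A^2n^2\mu\le\bar\alpha$ and $16An\mu\le z$. In particular $G(-D)<z<2z<\bar\alpha$, so $E_z\subset I\cap[-D,0]$ and $G$ rises by $z$ across $E_z$. The claim applies at every point of $E_z$. Covering $E_z$ by intervals of length $\ell$ gives $z\le(|E_z|/\ell+1)An\mu$. Therefore $|E_z|\ge z\ell/(2An\mu)\ge c/(z\mu)$. ∎

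**Proof of the lower bound in Theorem 4.3.** We may assume that $\mu$ is below a small constant. Apply Lemma A.3 at the levels $z=2^iA\sqrt\mu\le\bar\alpha/16$, $i\ge1$. There are at least $c\log(1/\mu)$ of them. Each has $\int_{E_z}G\ge c/\mu$, and no point lies in more than two of the sets $E_z$. Using all levels for $\Lambda$ and the lowest level for $S$, we obtain

$$\Lambda\ge c\,\mu^{-1}\log(1/\mu),\qquad S\ge c\,\mu^{-3/2}.$$

Lemma A.1(a) gives $\mu^2T\ge c\log(1/\mu)$, and hence $\mu\ge c\sqrt{\log T/T}$. Lemma A.1(d) gives $\mu T\ge c\min\{T,V\mu^{-3/2}\}$, and hence $\mu\ge c(V/T)^{2/5}$. ∎

**Proof of Theorem 4.1(i).** By Lemma A.1(a) and (d), it suffices to show that $\mu\ge c\delta^2$ when $\delta>0$. The inequality defining $\delta$ fails at $d=\delta/2$. So there is a point $u_0$ such that, with $z=G(u_0)+\delta$,

$$G(u_0+1)-G(u_0)\ge\delta^2z^2/16.$$

Fix a small constant $\kappa\le\bar\alpha/8$, to be chosen below. If $z\ge\kappa/3$, Lemma A.1(c) finishes the proof. If $G(-D)>\delta$, Lemma A.1(b) does.

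Otherwise set $u=\max\{u_0,-D,\inf I\}$, $n=\lfloor\kappa/z\rfloor\ge3$ and $\ell=12n^3$. Then $G(u)\le z$, so $h(u)\ge1/(2z)$. By (3), $h$ falls by at most $3\ell\delta^2\le36\kappa^3/z\le1/(4z)$ across $W=[u,u+3\ell]$. Thus $G+\delta\le4z$ on $W$. Since $4z<\bar\alpha$ and $4z\le1/(2n)$, Lemma A.2 applies, with $\omega\le48\ell\delta^2z^2$.

On $(-\infty,0]$, the function $1/(1-G)$ is convex and $1-\bar\alpha\le1-G\le1$. Comparing its chord slopes over $[u_0,u_0+1]$ and $[u+\ell,u+2\ell]$ gives $\omega_0\ge(1-\bar\alpha)^2\ell\delta^2z^2/16$. Using $\delta\le z$ and $\kappa/2\le nz\le\kappa$, we find

$$\mu\ge\frac{\omega_0}{C_0n}-\omega^2\ge\delta^2(c\kappa^2-C\kappa^6).$$

Here $c$ and $C$ do not depend on $\kappa$, so a sufficiently small $\kappa$ completes the proof. ∎

### A.4. Proof of Theorem 4.1(ii)

Since $r_t\le e_{t+1}^2$, Proposition 2.2 gives $\mathcal R_T(V)\le CT$. We may therefore assume $0<\delta\le1/2000$. Put

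$$h_t=1/(\alpha_t+\delta),\qquad \nu_t=|e_t|/h_t.$$

*Step 1: preliminary bounds.* Either $S\ge D=T/1000$, or $S=|I|$. Proposition 2.2 gives $|s_t|\le\sum_j|p_j|\le CT$, so $|s_t|\le CS$ in both cases.

The function $G$ rises by at most $4\delta^2$ across a unit interval. Hence $\min\{T,\delta^{-2}\}\le C\min\{\Lambda,S\}$. Together with Proposition 2.2, this shows that

$$\nu_t\le15\quad\Longrightarrow\quad e_t^2\le C\min\{\Lambda,S\}.\tag{A.4}$$

By (3), $|h_{t+1}-h_t|\le\delta^2(1+|p_t|)$. Suppose $\nu_t\le12$. Then $|e_{t+1}|\le14h_t$ and $1+|p_t|\le172h_t^2$. Since $\delta h_t\le1$, we get $|h_{t+1}-h_t|\le h_t/10$. Consequently, when $\nu_t\le12$,

$$\nu_{t+1}\le\tfrac{10}9(\nu_t+1+\delta)\le15,\qquad |\alpha_{t+1}-\alpha_t|\,(|p_t|+e_{t+1}^2)\le C\delta^2(1+|p_t|).\tag{A.5}$$

*Step 2: bursts.* A *burst* is a maximal run $B=\{\sigma,\dots,\tau\}$ of dates up to the horizon with $\nu_t>4$, at least one of which has $\nu_t>12$. All other dates are *calm* and have $\nu_t\le12$. For a burst, put $N=\sum_B\nu_t$ and $M=\max_{\sigma\le t\le\tau+1}|e_t|$. We claim that

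$$N\le C\delta^2\sum_Be_t^2,\qquad M^2+\sum_B\alpha_te_t^2\le C\sum_B|e_t|,\qquad M\le CN,\qquad \sum_Be_t^2\le CS.\tag{A.6}$$

Since $\nu_1=0$, (A.5) gives $\nu_\sigma\le6$, so $\tau>\sigma$. On $B$ we have $|e_t|>3$ and $1+|p_t|\le2e_t^2$. By (A.1), $p_t>0$ for $\sigma\le t<\tau$ and $p_\tau\ge-|e_\tau|$. Also, on $B$,

$$|e_{t+1}|-|e_t|\le1-\nu_t+\delta|e_t|\le\delta^2e_t^2-\nu_t/2.\tag{A.7}$$

Let $\tau'$ be the first date in $B$ with $\nu_t>12$. The quantity $|e_t|-12h_t$ is at most $-|e_\sigma|$ at $\sigma$ and is positive at $\tau'$. It increases by at most $25\delta^2e_t^2$ per date. Therefore

$$|e_\sigma|\le25\delta^2\sum_{\sigma\le t<\tau'}e_t^2.\tag{A.8}$$

Summing (A.7) over $B$ and using (A.8) gives the first claim.

Multiply (A.8) by $|e_\sigma|$ and use $\delta|e_t|\le12$ for $\sigma\le t<\tau'$. This gives $e_\sigma^2\le C\sum_B|e_t|$. Summing the middle inequality of (A.1) then gives the second claim. The third follows because $\sum_B|e_t|\le MN$.

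The fourth claim follows from Proposition 2.2 unless $S=|I|$. In that case, let $\sigma\le t\le\tau-2$. Since $|e_{t+2}|>1$, we have $\alpha_{t+1}<1$, so projection is inactive at step $t$. Hence $\sum_{t=\sigma}^{\tau-2}p_t\le S$. Now use $p_t\ge e_{t+1}^2/2$, $e_\tau^2\le4e_{\tau-1}^2$, and (A.4) at $\sigma$.

*Step 3: two reductions.* On each burst, replace $\gamma_t$ by $\gamma_\sigma$. The variation does not increase, and $r_t$ changes by at most $6|\gamma_t-\gamma_\sigma|e_t^2$. By (A.6), the total change is at most $CVS$.

Next, shorten the horizon to the last date $T'$ with $r_{T'}>0$. If there is no such date, we are done. Shortening does not decrease the regret. Redefine the bursts for the horizon $T'$. Step 2 still applies, and the comparator is constant on each burst.

*Step 4: the potential and calm dates.* For $\gamma\in[0,1]$, define

$$\varphi_\gamma(z)=2(z-\gamma)-(z-\gamma)^2,\qquad F_\gamma(s)=\int_0^s\varphi_\gamma(G),$$

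$$Q_t(\gamma)=\tfrac12(\alpha_t-\gamma)^2e_t^2,\qquad U_t(\gamma)=F_\gamma(s_t)-Q_t(\gamma).$$

To the left of $I$ we have $G=0$, and to its right $G=1$. Since $\varphi_\gamma(0)\le0\le\varphi_\gamma(1)$, projection onto $I$ cannot increase $F_\gamma$. With $\gamma=\gamma_t$, equation (2) therefore gives $r_t\le X_t(\gamma)+F_\gamma(s_t)-F_\gamma(s_{t+1})$, where

$$X_t(\gamma)=\int_{s_t}^{s_t+p_t}\{\varphi_\gamma(G)-\varphi_\gamma(\alpha_t)\}-(\alpha_t-\gamma)^2(e_t^2+p_t).$$

The function $\varphi_\gamma$ is $4$-Lipschitz on $[0,1]$, and $e_t^2+p_t\ge(e_t^2-e_{t+1}^2)/2$. Thus

$$X_t(\gamma)\le Q_{t+1}(\gamma)-Q_t(\gamma)+4|\alpha_{t+1}-\alpha_t|(|p_t|+e_{t+1}^2).$$

By (A.5), every calm date satisfies

$$r_t\le U_t(\gamma_t)-U_{t+1}(\gamma_t)+C\delta^2(1+|p_t|).\tag{A.9}$$

*Step 5: regret in a burst.* Let $\gamma$ be the comparator on $B$, and put $b_t=\int_{s_t}^{s_t+p_t}(G-\alpha_t)$. Expanding in $\gamma$ gives

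$$X_t(\gamma)=X_t(0)+2\gamma\{b_t+\alpha_t(e_t^2+p_t)\}-\gamma^2(e_t^2+p_t).$$

The term $X_t(0)$ is the left-hand side of Proposition 3.2. For $p_t\ge0$, it follows that

$$X_t(0)\le\alpha_{t+1}e_{t+1}^2-\alpha_te_t^2+\nu_t+\nu_{t+1}.$$

If $p_\tau<0$, then $X_\tau(0)$ differs from (A.2) by at most $|p_\tau|\le M$. The same bound then holds with $M$ added.

Suppose first that $\nu_{\tau+1}\le4$. Then $\alpha_{\tau+1}e_{\tau+1}^2\le4M$, so $\sum_BX_t(0)\le CN$ by (A.6). The gain is non-decreasing from $\sigma$ to $\tau$, and $b_t\le|\alpha_{t+1}-\alpha_t|M^2$. Hence $\sum_Bb_t\le2M^2$. Moreover, $e_t^2/2\le e_t^2+p_t\le3e_t^2$ on $B$, and $Q_\sigma(\gamma)\le18+\gamma M^2$. Combining these bounds with (A.6),

$$Q_\sigma(\gamma)+\sum_BX_t(\gamma)\le CN+\sum_B\big(C\gamma|e_t|-\tfrac12\gamma^2e_t^2\big)\le CN.\tag{A.10}$$

The last inequality holds because each summand is bounded above by a constant and $B$ has at most $N$ dates. As $Q_{\tau+1}\ge0$, we conclude that

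$$\sum_Br_t\le U_\sigma(\gamma)-U_{\tau+1}(\gamma)+C\delta^2\sum_Be_t^2.\tag{A.11}$$

Suppose instead that $\nu_{\tau+1}>4$. Then $\tau=T'$ and $p_\tau>0$, so $r_\tau>0$ forces $\alpha_\tau<\gamma$. It follows that $r_\tau\le2\gamma M^2$ and $\alpha_\tau e_\tau^2\le\gamma M^2$.

Repeat the argument on $B'=B\setminus\{\tau\}$. By (A.6), these two extra terms are at most $C\gamma\sum_B|e_t|$, and $\sum_B|e_t|\le3\sum_{B'}|e_t|$. They are therefore absorbed as in (A.10). This gives (A.11) with $F_\gamma(s_\tau)$ in place of $U_{\tau+1}(\gamma)$.

*Step 6: summation.* Add (A.9) over calm dates and (A.11) over bursts. By Proposition 2.2, the error terms total at most $C\delta^2T$. The initial potential is $U_1=0$.

The comparator can change only at a date that follows a calm date or a completed burst. At such a date $\nu_t\le15$, so Step 1 gives

$$|U_t(\gamma_t)-U_t(\gamma_{t-1})|\le(4|s_t|+e_t^2)\,|\gamma_t-\gamma_{t-1}|\le CS\,|\gamma_t-\gamma_{t-1}|.$$

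These changes total at most $CVS$.

Finally, $-3(1-z)\le\varphi_\gamma(z)\le2z$ on $[0,1]$. Monotonicity of $G$ then gives $-F_\gamma(s)\le C\Lambda$ for $|s|\le CT$. The term $Q_{T'+1}$ occurs only when $\nu_{T'+1}\le15$, and is then at most $C\Lambda$ by (A.4). The regret is therefore at most $C(\Lambda+VS+\delta^2T)$. ∎

### A.5. Proofs for Section 4: particular links

**Proof of Corollary 4.2.** For the Cauchy link, write $\vartheta=\cot\psi$ with $0<\psi<\pi$, before translation. Then $1/(1-g)=\pi/\psi$. Its derivative in $\vartheta$ is $\pi(\sin\psi/\psi)^2$, which increases with $\vartheta$. The other links have log-concave derivatives, so $1-g$ is log-concave. Assumption 3.1 therefore holds in every case.

The entries for $S$ follow from its definition. Those for $\Lambda$ follow because $\Lambda$ is within $1$ of $\int_0^T\{G(-u)+1-G(u)\}\,\mathrm du$.

For the four rows, let $\bar m(z)$ be $1$, $z\log(\mathrm e/z)$, $z$ and $z^2$, respectively. Then $m\le C\bar m$ on $(0,1)$ and $m\asymp\bar m$ on $(0,1/2]$. Also $\bar m$ is non-decreasing and $\bar m(z)/z^2$ is non-increasing. Let $d_0$ solve $d_0^4=\eta\bar m(d_0)$. Then $\eta m(z)\le Cd_0^2(z+d_0)^2$, so (4) gives $\delta\le Cd_0$.

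For the reverse inequality we may assume $\delta\le1/4$. Evaluate the definition of $\delta$ at a point where $G(u)=\delta$. This gives $\min\{\delta,\eta\inf_{[\delta,2\delta]}m\}\le4\delta^4$. Hence $\eta\bar m(\delta)\le C\delta^4$, and $\delta\ge cd_0$. Solving for $d_0$ gives the entries for $\delta^2$.

If $\eta<1/T$, then $\Lambda\asymp T$. If $\eta>1/2$, then $\delta\asymp1$. The regret is linear in both cases. Minimising the expression in Theorem 4.1 over the remaining rates gives the stated orders. ∎

**Proof of the upper bound in Theorem 4.3.** Rule (5) is plain, with $\eta=d^2$ and $g^{-1}(\alpha)=1/(\bar\alpha+d)-1/(\alpha+d)$. Its link is convex, so Assumption 3.1 holds. Its mobility is $(z+d)^2$, so (4) gives $\delta\le2d$. Since $|J|\le1/d$, we have $S\le d^{-3}$. A change of variables gives

$$\Lambda\le1+d^{-2}\int_0^{\bar\alpha}\frac{z\,\mathrm dz}{(z+d)^2}+d^{-2}\int_{\bar\alpha}^1\frac{(1-z)\,\mathrm dz}{(z+d)^2}\le Cd^{-2}\log(1/d).$$

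Theorem 4.1(ii) now yields $\mathcal R_T(V)\le C\{d^{-2}\log(1/d)+Vd^{-3}+d^2T\}$. Substituting the value of $d$ from (5) completes the proof. ∎
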